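# The Search Problem for a Single Neutral Topic

Claude

*Autonomous unpublished manuscript*

## Abstract

Ray, Neeman, Sanghavi and Shakkottai recover one topic of an LDA model from a *labelled word*, a word at least $1+\delta$ times more likely in that topic than in any other. Their output concerns one topic, but their Dirichlet assumption concerns all of them. We ask what is possible when only the target is modelled. We assume that the target is *neutral*: its share of a document is independent of the relative shares of the other topics, which may be correlated in any way.

We find the exact margin $\delta$ that identifies the target, for every document length $L\ge3$. It depends on a concentration parameter $\alpha_0$ of the target's share. It equals $\alpha_0/2$ for three words and $\alpha_0/3$ for four, and in general it is the smallest zero of an explicit hypergeometric polynomial. At or above this margin, a polynomial-time algorithm recovers the topic without knowing $\alpha_0$, even though the other topics may be unidentifiable. Below it, no algorithm can. The whitening method of Ray et al., once tuned from the data, attains the three-word threshold.

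## 1 Introduction

In the *search problem* of Ray et al. [2016], one is given side information about one component of a mixture and must estimate that component. For latent Dirichlet allocation (LDA), their whitening method turns a labelled word into a topic with one eigenvector computation. Its guarantee requires all the topic proportions to be jointly Dirichlet, with known total concentration $\alpha_0$. A user searching for a topic about cooking must therefore assume that baseball and football are not positively correlated. Can one search for a topic with a model of that topic alone? If so, how good must the labelled word be?

There is a canonical way to localize the Dirichlet assumption. A proportion is *neutral* if it is independent of the relative sizes of the other proportions [Connor and Mosimann, 1969]. Up to degenerate limits, three or more proportions are Dirichlet exactly when each is neutral [Darroch and Ratcliff, 1971; Fabius, 1973]. LDA thus makes one assumption per topic. We keep the assumption about the target and drop the others.

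**Main contributions:** We determine the margin that is necessary and sufficient to identify a neutral topic from $L$-word documents (Theorem 1), and give efficient algorithms that attain it. For three words we prove an error bound that does not depend on the dictionary size, and show that its joint dependence on the sample size and on small $\alpha_0$ is optimal (Theorems 4 and 9).

### 1.1 Related Work

**Models for all the proportions:** Spectral algorithms for LDA go back to Anandkumar et al. [2012]. Arabshahi and Anandkumar [2017] extend them to normalized infinitely divisible priors of known form. Do et al. [2025] and the preprint arXiv:2612.41741 study the document length needed under a Dirichlet prior.

Jiang [2026] identifies $\alpha_0$ in LDA from three words, as the value at which certain moment operators commute. Our tuning step also uses commutators. Here the operators need not commute at any value, and we control them in only one unknown direction.

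**Conditions on the topics:** General correlations can be handled by assuming anchor words [Arora et al., 2012] or sufficiently scattered topics [Huang et al., 2016]. Both conditions require zeros in the topic matrix. The catchwords of Bansal et al. [2014] resemble labelled words, but their guarantee needs nearly pure documents.

**Tools:** Step 1 of Lemma 8 is a truncated-moment version of the Darroch–Ratcliff characterization. Appendix C uses Stieltjes' electrostatic description of Jacobi zeros [Szegő, 1975, §6.7]. Moment matching is the standard route to lower bounds on document length [Rabani et al., 2014].

## 2 Basic Idea and Algorithm

**Setting:** Let
$$p=\theta\mu+(1-\theta)q .$$
The target $\mu$ is fixed, $\theta\in[0,1]$ and $q$ are random, and $\mu,q$ lie in the unit ball of $\mathbb R^d$. We assume that $\theta$ and $q$ are independent and non-constant, and that $\mu$ is outside the affine hull of the support of $q$. The law of $q$ is otherwise arbitrary.

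In a topic model, $\mu$ and $q$ are probability vectors and $q$ is the blend of all the other topics. These may be numerous and linearly dependent. A document consists of $L$ words $x_1,\dots,x_L$, encoded as coordinate vectors and drawn independently from $p$. Knowing its law is equivalent to knowing the moments of $p$ up to order $L$.

**Concentration:** Put $s=1-\theta$ and $s_i=\mathbb E s^i$, and define
$$\omega=\frac{s_3/s_2-s_2/s_1}{s_2/s_1-s_1},\qquad \alpha_0=\frac{2\omega}{1-\omega},\qquad \kappa=1-\omega^2 .$$
Cauchy–Schwarz gives $\omega\ge0$. We assume $\omega<1$ and call $\alpha_0$ the *concentration*. If $\theta\sim\mathrm{Beta}(a,b)$ then $\alpha_0=a+b$, so this is the usual parameter in LDA. The assumption also holds whenever $\theta$ has non-negative skewness, by (5) below.

**Side information:** We are given $v$ with $\|v\|\le1$ and $w:=\langle\mu,v\rangle>0$. It has *margin* $\delta>0$ if
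$$0\le(1+\delta)\langle q,v\rangle\le w\quad\text{almost surely.}$$
A labelled word is the case where $v$ is a coordinate vector. With $\rho=\delta/(1+\delta)$, the condition reads
$$\rho w\le\langle\mu-q,v\rangle\le w. \tag{1}$$

**Search problem:** We want $\mu$, without knowing the law of $\theta$ or of $q$. For $L\ge3$ and $\alpha>0$, let $j=\lfloor (L-1)/2\rfloor$ and let $\delta_L(\alpha)$ be the smallest zero of
$$\sum_{i=0}^{j}\binom ji\binom{L-j}{i}\frac{i!\,(-\delta)^i}{\alpha(\alpha+1)\cdots(\alpha+i-1)} . \tag{2}$$
All its zeros are real and positive (Appendix C).

**Theorem 1.** *Consider topic models with concentration at most $\alpha$ and margin $\delta$.*

*(a) If $\delta\ge\delta_L(\alpha)$, then $v$ and the law of an $L$-word document determine $\mu$.*

*(b) If $\delta<\delta_L(\alpha)$, then two such models have the same labelled word and the same law of $L$-word documents, while their targets are at $\ell_1$ distance $1$. Each has three linearly independent topics.*

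For example, $\delta_3(\alpha)=\alpha/2$ and $\delta_4(\alpha)=\alpha/3$. In general, with $J=j(L-j)=\lfloor(L^2-1)/4\rfloor$,
$$\frac{\alpha}{J}\le\delta_L(\alpha)\le\frac{\alpha(\alpha+1)}{J+\alpha(L-1)} . \tag{3}$$
Indeed, the reciprocals $t_i$ of the zeros satisfy $\sum t_i^2/\sum t_i\le\max t_i\le\sum t_i$, and both sums can be read from (2). So for fixed $\alpha$ and small $\delta$, documents of length $\Theta(\delta^{-1/2})$ are necessary and sufficient. By (3), some bound on the concentration is unavoidable.

### 2.1 General Procedure

Let $m$, $\Sigma$ and $S$ be the mean, covariance and third central moment of $p$. Let $r$ be the rank of $\Sigma$ and $\sigma$ its smallest positive eigenvalue. The algorithms are given $r$, which is $k-1$ for $k$ linearly independent topics.

Choose any $r\times d$ matrix $W$ with $W\Sigma W^T=I$, and put $U=\Sigma W^T$. Then $UU^T=\Sigma$, and $UW$ is the identity on the range of $\Sigma$. Write
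$$\bar x=W(x-m),\qquad T(z)=\mathbb E[\langle\bar p,z\rangle\,\bar p\bar p^T].$$
Note that $T(z)x=T(x)z$. We call $\nu\in m+\operatorname{range}\Sigma$ a *candidate* if
$$T(\bar\nu)=(1-\omega)\bar\nu\bar\nu^T-(1+\omega)I. \tag{4}$$

**Lemma 2.** *We have $r\ge2$, and $\mu$ is a candidate. With $h=\|\bar\mu\|$, we have $1+h^{-2}=s_2/s_1^2$ and $\langle\bar p,\bar\mu\rangle=h^2(1-s/s_1)$.*

*Proof.* Let $\chi=1-s/s_1$. Then $p-m=\chi(\mu-m)+s(q-\mathbb Eq)$, and the two terms are uncorrelated. Since $\mu-m=s_1(\mu-\mathbb Eq)$ is outside the range of $\operatorname{Cov}q$, it lies in the range of $\Sigma$ and $r=1+\operatorname{rank}\operatorname{Cov}q\ge2$.

With $\zeta=W(q-\mathbb Eq)$, we have $\bar p=\chi\bar\mu+s\zeta$ and
$$s_2\operatorname{Cov}\zeta=I-(\mathbb E\chi^2)\bar\mu\bar\mu^T.$$
The left side is singular, so $\mathbb E\chi^2=h^{-2}$ and $\zeta\perp\bar\mu$. This proves the last two claims. By independence,
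$$T(\bar\mu)=h^2\,\mathbb E\chi^3\,\bar\mu\bar\mu^T+\frac{h^2\,\mathbb E[\chi s^2]}{s_2}\Big(I-\frac{\bar\mu\bar\mu^T}{h^2}\Big).$$
The definition of $\omega$ gives $h^2\mathbb E[\chi s^2]/s_2=-(1+\omega)$. Substituting $s=s_1(1-\chi)$ in this equality gives
$$h^2\,\mathbb E\chi^3=(1-\omega)-(1+\omega)h^{-2}, \tag{5}$$
and (4) follows. ∎

Next we recover $\omega$. Fix an orthonormal basis $u_1,\dots,u_r$ of $\mathbb R^r$ and define
$$R_t(x,z)=T(x)T(z)-T(z)T(x)+t\,(xz^T-zx^T),$$
$$\phi(t)^2=\min_{\|x\|=1}\sum_i\|R_t(x,u_i)\|_F^2,\qquad K=\frac1{r-1}\sum_i\Big(T(u_i)^2-T\big(T(u_i)u_i\big)\Big).$$
Here $\phi(t)$ is the smallest singular value of an $r^3\times r$ matrix, and $K$ is symmetric. Neither depends on the basis.

**Lemma 3.** *The number $\kappa$ is an eigenvalue of $K$, and $|t-\kappa|\le\phi(t)\le r|t-\kappa|$ for all $t$.*

*Proof.* By (4), $T(z)\bar\mu=(1-\omega)\langle\bar\mu,z\rangle\bar\mu-(1+\omega)z$. Inserting this and (4) in the commutator gives $R_\kappa(\bar\mu,z)=0$ for all $z$. The identity $\sum_iR_\kappa(\bar\mu,u_i)u_i=0$ says that $K\bar\mu=\kappa\bar\mu$. Taking $x=\bar\mu/h$ gives $\phi(t)\le\sqrt{2(r-1)}\,|t-\kappa|\le r|t-\kappa|$.

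For any unit $x$, choose a unit $z\perp x$ with $\bar\mu\in\operatorname{span}\{x,z\}$. Since $R_\kappa$ is bilinear and antisymmetric, $R_\kappa(x,z)=0$. Hence $\|R_t(x,z)\|_F=\sqrt2|t-\kappa|$, which gives the lower bound. ∎

Finally, we express candidates as eigenvectors. Put
$$H(z)=\begin{pmatrix}0&\sqrt\kappa\,z^T\\ \sqrt\kappa\,z&T(z)\end{pmatrix},\qquad e_\nu=\begin{pmatrix}\sqrt{\alpha_0+1}\\ \bar\nu\end{pmatrix}.$$
Since $\alpha_0+1=(1+\omega)/(1-\omega)$, direct multiplication shows that (4) holds exactly when $e_\nu$ is an eigenvector of every $H(z)$. In that case
$$H(z)e_\nu=(1-\omega)\langle\bar\nu,z\rangle e_\nu,\qquad H(\bar\nu)=(1-\omega)e_\nu e_\nu^T-(1+\omega)I. \tag{6}$$
The first row of $H$ shows that a common eigenvector has a non-zero first coordinate, so every common eigenvector comes from a candidate. By (6), distinct candidates have orthogonal eigenvectors. There are thus at most $r+1$ candidates, and the side information must select among them.

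#### 2.1.1 The Tuned Whitening Method

**Algorithm 1.** Input: symmetric estimates $\hat\Sigma,\hat S$, an estimate $\hat m$, and $v$.

1. Let $V,D$ hold the top $r$ eigenvectors and eigenvalues of $\hat\Sigma$. Set $\hat W=D^{-1/2}V^T$, $\hat U=VD^{1/2}$ and $\hat T=\hat W^{\otimes3}\hat S$.
2. Form $\hat K$ and $\hat\phi$ from $\hat T$. Let $t$ be the eigenvalue of $\hat K$ with the least $\hat\phi(t)$.
3. Set $\hat\kappa=\min(t,1)$, failing if $t\le0$. Form the corresponding $\hat\omega,\hat\alpha_0,\hat H$.
4. Let $(e_0,e')$ be a top eigenvector of $\hat H(\hat U^Tv)$.
5. Return $\hat\mu=\hat m+\sqrt{\hat\alpha_0+1}\;\hat Ue'/e_0$.

Below, tensors carry the norm $\|S\|=\sup_{\|z\|=1}\|S(z)\|$, and $c,C$ denote universal constants. Let
$$\Gamma=w\,(\rho s_2/s_1-\omega s_1).$$
The condition $\delta\ge\alpha_0/2$ is equivalent to $\rho\ge\omega$, and it implies $\Gamma>0$.

**Theorem 4.** *Suppose that $\delta\ge\alpha_0/2$ and that $\hat m,\hat\Sigma,\hat S$ have errors at most $\epsilon$. If $\eta:=r\epsilon/\sigma^2\le c\,\kappa\Gamma\sqrt\sigma$, then*
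$$\|\hat\mu-\mu\|\le C\Big(\frac{\eta}{\kappa\Gamma\sqrt\sigma}+\min\Big\{\sqrt\eta,\frac\eta\omega\Big\}\Big).$$

The second term is the cost of not knowing $\alpha_0$. The perturbation argument is in Appendix A. It rests on the following spectral gap, which holds however the other topics are distributed.

**Lemma 5.** *If $\Gamma>0$, then $e_\mu$ is the top eigenvector of $H(U^Tv)$, with gap at least $\Gamma$. In particular, Algorithm 1 returns $\mu$ on exact moments.*

*Proof.* Let $z=U^Tv$ and $g=\langle\mu-m,v\rangle$. By (1), $\rho ws_1\le g\le ws_1$, and
$$\langle\bar p,z\rangle=g-s\langle\mu-q,v\rangle\le g-\rho ws .$$
By (6), the eigenvalue of $e_\mu$ is $(1-\omega)g$.

Take a unit vector $e=(e_0,e')\perp e_\mu$ and set $f=\sqrt\kappa\,e_0+\langle e',\bar p\rangle$. Then $\mathbb Ef^2\le1$, and $e^TH(x)e=\mathbb E[f^2\langle\bar p,x\rangle]$ for every $x$. At $x=\bar\mu$, Lemma 2 and (6) give
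$$\mathbb E[sf^2]=s_1\big(\mathbb Ef^2+(1+\omega)h^{-2}\big).$$
At $x=z$ we therefore obtain
$$e^TH(z)e\le(g-\rho ws_1)\mathbb Ef^2-\rho ws_1h^{-2}\le g-\rho ws_2/s_1 .$$
The gap is at least $\rho ws_2/s_1-\omega g\ge\Gamma$. On exact moments, Lemma 3 gives $\hat\kappa=\kappa$, so the output is $m+U\bar\mu=\mu$. ∎

#### 2.1.2 The Screening Method

When $\delta<\alpha_0/2$, a false candidate can score higher than $\mu$ against $v$. Longer documents let us test candidates for neutrality. For a candidate $\nu$, define the affine function
$$\xi_\nu(x)=\frac{\alpha_0+1+\langle\bar\nu,\bar x\rangle}{\alpha_0+1+\|\bar\nu\|^2}.$$
It equals $1$ at $\nu$ and, by orthogonality, $0$ at every other candidate. Functions inside expectations are evaluated at $p$ unless stated otherwise. We say that $\nu$ *passes* if
$$\mathbb E[(1-\xi_\nu)^lF]\;\mathbb E[(1-\xi_\nu)^i]=\mathbb E[(1-\xi_\nu)^{l+i}]\;\mathbb E F\qquad(l+i\le L) \tag{7}$$
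in each of the following cases:

- $F=\xi_{\nu'}^{\,i}$, where $i\ge1$ and $\nu'\ne\nu$ is a candidate;
- $F=\langle\nu-p,v\rangle$ and $i=1$.

For affine $f_1,\dots,f_l$ with $l\le L$, we have $\mathbb E\prod f_i(p)=\mathbb E\prod f_i(x_i)$. Each expectation in (7) can therefore be estimated by an average over documents.

**Algorithm 2.** Input: $n$ documents of length $L$, the vector $v$, and a tolerance $\tau$.

1. Run steps 1–3 of Algorithm 1.
2. Draw $g\sim\mathcal N(0,I_d)$ and compute an orthonormal eigenbasis of $\hat H(\hat U^Tg)$.
3. Keep each eigenvector $e$ with $\sum_i\|(I-ee^T)\hat H(u_i)e\|^2\le\tau^2$. Convert it to a point by step 5 of Algorithm 1.
4. Discard each point that violates an empirical version of (7) by more than $\tau$.
5. Return the surviving point $\nu$ with the largest $\langle\nu,v\rangle$.

There are $O(r^2L^2)$ tests, so the running time is polynomial in $n$, $d$ and $L$.

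**Theorem 6.** *Suppose that $0<\alpha_0\le\alpha$ and $\delta\ge\delta_L(\alpha)$. On exact moments with $\tau=0$, Algorithm 2 returns $\mu$ almost surely. For each fixed model, with $\tau=n^{-1/4}$, its error is $O_P(n^{-1/2})$.*

The document law determines $r$ and, by Lemma 3, $\alpha_0$. So Theorem 1(a) follows from Theorem 6 when $\alpha_0>0$, and from Lemma 5 when $\alpha_0=0$. Appendix B deduces Theorem 6 from Lemma 8 below. The threshold comes from the following extremal fact, proved in Appendix C.

**Lemma 7.** *Let $\rho_L=\delta_L(\alpha)/(1+\delta_L(\alpha))$ and $0<y_-<y_+$.*

*(a) If a probability measure on $[y_-,y_+]$ has the first $L$ moments of $\mathrm{Beta}(b,a)$, where $a>0$ and $0<b\le\alpha$, then $y_-/y_+<\rho_L$.*

*(b) If $y_-<\rho_L$ and $y_+>1$, then for all small $\varepsilon>0$ some probability measure on $[y_-,y_+]$ has the first $L$ moments of $\mathrm{Beta}(\alpha-2\varepsilon,\varepsilon)$.*

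We also use the solution of the truncated Hausdorff moment problem [Krein and Nudel'man, 1977, Ch. III]. Take a linear functional on polynomials of degree at most $L$ that maps $1$ to $1$. It comes from a probability measure on $[y_-,y_+]$ exactly when it is non-negative on all such polynomials of the following forms:

- $(y-y_-)P^2$ and $(y_+-y)P^2$, if $L$ is odd;
- $P^2$ and $(y-y_-)(y_+-y)P^2$, if $L$ is even.

The measure can then be chosen with at most $\lfloor L/2\rfloor+1$ atoms.

**Lemma 8.** *Under the hypotheses of Theorem 6, $\mu$ passes, and every other passing candidate $\nu$ has $\langle\nu,v\rangle<\langle\mu,v\rangle$.*

*Proof.* Write $\xi=\xi_\mu$. By Lemma 2, $1-\xi(p)=c_0s$ for a constant $c_0>0$. An affine function $f$ vanishing at $\mu$ satisfies $f(p)=sf(q)$. Independence of $s$ and $q$ now gives (7) for $\mu$. It also follows that $1-\xi(q)=c_0$.

Suppose that $\nu\ne\mu$ passes and that $g_0:=\langle\mu-\nu,v\rangle\le0$. Write $\xi'=\xi_\nu$.

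*Step 1: $(\xi,\xi')$ has Dirichlet moments up to order $L$.* Let $\pi=\mathbb E\xi>0$ and $\pi'=\mathbb E\xi'>0$. Since $\langle\bar\mu,\bar\nu\rangle=-(\alpha_0+1)$,
$$\operatorname{Var}\xi=\frac{\pi(1-\pi)}{\alpha_0+1},\qquad \operatorname{Var}\xi'=\frac{\pi'(1-\pi')}{\alpha_0+1},\qquad \operatorname{Cov}(\xi,\xi')=-\frac{\pi\pi'}{\alpha_0+1}.$$
If $\bar\nu$ were a multiple of $\bar\mu$, restricting (4) to $\bar\mu^\perp\ne\{0\}$ would force $\nu=\mu$. So this covariance matrix is non-singular, which gives $\pi+\pi'<1$. Up to order two, $(\xi,\xi')$ thus has the moments of the first two coordinates of $\mathrm{Dir}(a,a',b)$, where $(a,a',b)=\alpha_0(\pi,\pi',1-\pi-\pi')$.

Let $\Delta$ be the true expectation minus the Dirichlet expectation. Suppose that it vanishes on polynomials in $(\xi,\xi')$ of degree below $\ell$, where $3\le\ell\le L$. Let $B_i$ and $B_i'$ be the moments of $\mathrm{Beta}(a,b)$ and $\mathrm{Beta}(a',b)$. By (7) for $\mu$ and $\nu$, and the induction hypothesis, for $1\le i<\ell$,
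$$\mathbb E[(1-\xi)^{\ell-i}\xi'^{\,i}]=B_i'\,\mathbb E(1-\xi)^\ell,\qquad \mathbb E[\xi^{\ell-i}(1-\xi')^i]=B_{\ell-i}\,\mathbb E(1-\xi')^\ell .$$
The Dirichlet law satisfies the same identities. Subtracting leaves only the terms of top degree:
$$(-1)^iB_i'\,\Delta[\xi^\ell]=\Delta[\xi^{\ell-i}\xi'^{\,i}]=(-1)^{\ell-i}B_{\ell-i}\,\Delta[\xi'^{\,\ell}].$$
The ratio $B_i'/B_{\ell-i}$ is strictly decreasing in $i$. Taking $i=1,2$ gives $\Delta[\xi^\ell]=\Delta[\xi'^{\,\ell}]=0$, so $\Delta$ vanishes in degree $\ell$.

It follows that $Y=1-\xi'(q)/c_0$ has the first $L$ moments of $\mathrm{Beta}(b,a')$, because $\mathbb E(1-Y)^i=\mathbb E\xi'^{\,i}/\mathbb E(1-\xi)^i$.

*Step 2: these moments fit in a short interval.* Define an affine function $Z$ by
$$\langle\mu-x,v\rangle=g_0(1-\xi)+g_1(1-\xi-\xi')+Z,$$
choosing $g_1$ so that $\mathbb EZ=0$. The left side has positive mean and $g_0\le0$, so $g_1>0$. We can also write
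$$Z=\langle\nu-x,v\rangle+(g_0+g_1)\xi-g_1(1-\xi').$$
Each of these three terms satisfies (7) for $\nu$ with $i=1$. Hence $\mathbb E[(1-\xi')^lZ]=0$ for all $l<L$, and so $\mathbb E[\xi'^{\,l}Z]=0$ for all $l<L$. Both $\xi'$ and $Z$ vanish at $\mu$. Factoring out $s^{l+1}$ gives
$$\mathbb E[P(Y)Z(q)]=0\qquad(\deg P<L). \tag{8}$$

Now put
$$\tilde Y=Y+\frac{Z(q)}{c_0g_1}=\frac{\langle\mu-q,v\rangle/c_0-g_0}{g_1}.$$
By (1) and $g_0\le0$, this variable lies in an interval $[y_-,y_+]\subset(0,\infty)$ with $y_-/y_+\ge\rho$.

If $L$ is odd and $2\deg P\le L-1$, then (8) gives $\mathbb E[(Y-y_-)P(Y)^2]=\mathbb E[(\tilde Y-y_-)P(Y)^2]\ge0$, and likewise for $y_+-Y$. If $L$ is even and $2\deg P\le L-2$, then (8) gives
$$\mathbb E[(Y-y_-)(y_+-Y)P(Y)^2]=\mathbb E\big[\{(\tilde Y-y_-)(y_+-\tilde Y)+(\tilde Y-Y)^2\}P(Y)^2\big]\ge0 .$$
So the first $L$ moments of $\mathrm{Beta}(b,a')$ are realized on $[y_-,y_+]$. Since $b<\alpha_0\le\alpha$, Lemma 7(a) gives $\rho<\rho_L$. This contradicts $\delta\ge\delta_L(\alpha)$. ∎

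## 3 Specific Models

### 3.1 Topic Models

**Moments:** For $i\le3$, estimate $\mathbb Ep^{\otimes i}$ by the symmetrized average of $x_1\otimes\cdots\otimes x_i$ over $n$ documents. Each summand has Frobenius norm at most one, so the expected Frobenius error is at most $n^{-1/2}$. By McDiarmid's inequality, the plug-in estimates have $\epsilon\le C\sqrt{\log(3/\beta)/n}$ with probability $1-\beta$, for every $d$.

For $\alpha_0\le1$, with $r,\sigma,\Gamma$ fixed, Theorem 4 then gives the rate $\min\{n^{-1/4},n^{-1/2}/\alpha_0\}$. This cannot be improved, even within LDA (Appendix D).

**Theorem 9.** *For each $a\in[0,1]$ and $n$, there are two three-topic LDA models with the following properties. They have the same labelled word, margin $3$, concentrations in $[a,a+n^{-1/4}]$, and $\sigma,\Gamma\ge c$. Under one of them, any given estimator based on $n$ three-word documents has error at least $c\min\{n^{-1/4},n^{-1/2}/a\}$ with probability at least $1/3$.*

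Here concentration zero means that each document has a single topic.

**Remarks:** The other topics are in general not identifiable from documents of any length. Suppose that they are finitely many and give positive probability to every word. For small $t>0$, replace $(s,q)$ by $(s/(1+t),\,q+t(q-\mu))$. This moves every other topic, while preserving $p$, the concentration and the margin of the labelled word. Search is therefore possible in a setting where full recovery is impossible.

### 3.2 Gaussian and Regression Models

**The models:** Theorem 4 uses only moments of $p$. It therefore covers mixed-membership versions of two other models of Ray et al. In the first, we observe $x=p+\mathcal N(0,\varsigma^2I)$. In the second, we observe $x\sim\mathcal N(0,I)$ and $y=\langle x,p\rangle+\mathcal N(0,\varsigma^2)$. The Gaussian variables are independent of each other and of $p$.

**Moments:** In the first model, $m$ and $S$ are the mean and third central moment of $x$, and $\Sigma=\operatorname{Cov}x-\varsigma^2I$. In the second, Gaussian integration by parts gives $\mathbb E[y^i\mathrm{He}_i(x)]=i!\,\mathbb Ep^{\otimes i}$, where $\mathrm{He}_i$ is the Hermite tensor.

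### 3.3 Comparison

Let $A,B$ be the LDA matrices of Ray et al. [2016, §3.2], computed with our $\alpha_0>0$. The matrix $M=[\,m,\ \sqrt{\alpha_0+1}\,U\,]$ has full column rank. Rewriting their formulas in central moments gives
$$A=\alpha_0MM^T,\qquad B=\alpha_0M\Big(\langle m,v\rangle I+\frac{H(U^Tv)}{1-\omega}\Big)M^T .$$
Thus steps 4–5 of Algorithm 1 are their whitening method in other coordinates. Lemma 5 shows that this method needs no prior on the other topics once $\delta\ge\alpha_0/2$. Theorem 1(b) shows that no three-word method can guarantee a smaller margin.

Under full LDA any positive margin suffices, so $\delta_L(\alpha_0)$ is the exact price of modelling only the target. For the value $\alpha_0=0.01$ used in their experiments, it is $0.005$ with three words. For $\alpha_0=1$ and twenty words, it is below $0.017$ by (3).

## 4 Conclusion and Discussion

A labelled word identifies a neutral topic from $L$-word documents exactly when its margin is at least $\delta_L(\alpha_0)$. No anchor words, pure documents or parametric prior are needed. The threshold is a worst-case statement: a model with only one candidate needs no side information at all.

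Two quantitative questions remain. We have not optimized the dependence on $r$ and $\sigma$ in Theorem 4. The rate in Theorem 6 holds for each fixed model, and we have not determined how the sample size grows with $L$.

## Appendix A: Finite-sample Analysis of the Tuned Whitening Method

We prove Theorem 4. Since $\sigma,\kappa,\Gamma\le1$, its hypothesis gives $\epsilon\le\sigma/4$. Weyl's inequality then gives $\|\hat W\|^2\le2/\sigma$.

**Whitening:** The matrix $G=\hat W\Sigma\hat W^T$ satisfies $\|G-I\|\le2\epsilon/\sigma$. We use the exact whitener $W=G^{-1/2}\hat W$. We have $\|U\|\le1$ and $\|\bar p\|,\|\bar\mu\|\le2/\sqrt\sigma$, so $\|T\|\le2/\sqrt\sigma$. From
$$\hat U=UG^{1/2}+(\hat\Sigma-\Sigma)\hat W^T,\qquad \hat T=(G^{1/2})^{\otimes3}T+\hat W^{\otimes3}(\hat S-S),$$
we get $\|\hat U-U\|\le C\epsilon/\sigma$ and $\|\hat T-T\|\le C\epsilon\sigma^{-3/2}$.

**Tuning:** These bounds give $\|\hat R_t(x,z)-R_t(x,z)\|\le C\epsilon/\sigma^2$ for unit $x,z$. Hence $\sup_t|\hat\phi(t)-\phi(t)|\le C\eta$, and similarly $\|\hat K-K\|\le C\epsilon/\sigma^2$. By Weyl's inequality and Lemma 3, some eigenvalue $t_*$ of $\hat K$ has $\phi(t_*)\le C\eta$. The selected eigenvalue $t$ satisfies
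$$|\hat\kappa-\kappa|\le|t-\kappa|\le\phi(t)\le\phi(t_*)+C\eta\le C\eta .$$
In particular $\hat\kappa\ge\kappa/2$. Since $|\hat\omega^2-\omega^2|\le C\eta$, we also have $|\hat\omega-\omega|\le C\min\{\sqrt\eta,\eta/\omega\}$.

**The eigenvector:** It follows that $\|\hat H(\hat U^Tv)-H(U^Tv)\|\le C\eta/\sqrt\kappa$. A symmetric perturbation $E$ moves a unit top eigenvector with gap $\Gamma$ by at most $2^{3/2}\|E\|/\Gamma$, up to sign [Yu et al., 2015]. With $e=e_\mu/\|e_\mu\|$, Lemma 5 gives
$$\|\hat e-e\|\le C\eta/(\sqrt\kappa\,\Gamma).$$
Now $e_0^2\ge1/(1+h^2)\ge\sigma/5$, so $\hat e_0\ge e_0/2$ if $c$ is small. Also $\|Ue'/e_0\|\le2$ and $\sqrt{\alpha_0+1}=(1+\omega)/\sqrt\kappa\le2/\sqrt\kappa$. Therefore
$$\Big\|\sqrt{\alpha_0+1}\,\frac{\hat U\hat e'}{\hat e_0}-(\mu-m)\Big\|\le\frac{C\eta}{\kappa\Gamma\sqrt\sigma}.$$
Replacing $\alpha_0$ by $\hat\alpha_0$ multiplies the first vector by $1+O(|\hat\omega-\omega|+\eta/\kappa)$. That vector has bounded norm and $\|\hat m-m\|\le\epsilon$, so the theorem follows. ∎

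## Appendix B: Finite-sample Analysis of the Screening Method

We prove Theorem 6. Fix a candidate $\nu$. By (6), along a line $z+t\bar\nu$ all eigenvalues of $H$ on $e_\nu^\perp$ move at one speed, and the eigenvalue of $e_\nu$ moves at another. The latter is therefore simple for all but finitely many $t$. By Fubini's theorem, almost surely every candidate gives a simple eigenvalue of $H(U^Tg)$. On exact moments, step 3 lists exactly the candidates, and Lemma 8 shows that the output is $\mu$.

For samples, fix the model and such a $g$, and use the whitener of Appendix A. Changing the exact whitener only rotates the whitened coordinates, so population gaps and test values do not depend on this choice. Since $\omega>0$, the first two parts of Appendix A show that $\hat m,\hat W,\hat U,\hat T,\hat\alpha_0$ have errors $O_P(n^{-1/2})$.

Each normalized $e_\nu$ is thus within $O_P(n^{-1/2})$ of a computed eigenvector, which is kept with probability tending to one. The remaining eigenvectors are within $O_P(n^{-1/2})$ of the unit sphere orthogonal to all the $e_\nu$. That sphere is compact and contains no common eigenvector, so the residual in step 3 is bounded away from zero on it. These eigenvectors are rejected with probability tending to one.

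There are finitely many tests (7). Each is a smooth function of the estimated parameters and the empirical word moments, so it is evaluated with error $O_P(n^{-1/2})$. With $\tau=n^{-1/4}$, all are decided correctly with probability tending to one. The strict inequality in Lemma 8 then selects the estimate of $\mu$. ∎

## Appendix C: Beta Moments on a Short Interval

Let $\gamma=L+1-2j$, which is $2$ for odd $L$ and $3$ for even $L$. The degree-$j$ orthogonal polynomial for the weight $x^{\alpha-1}(1-x)^{\gamma-1}$ on $[0,1]$ is
$${}_2F_1(-j,j+\alpha+\gamma-1;\alpha;x)=(1-x)^j\,{}_2F_1\Big(-j,j-L;\alpha;-\frac{x}{1-x}\Big),$$
by Pfaff's transformation. The last factor is (2) at $\delta=x/(1-x)$. So the zeros $0<x_1^*<\dots<x_j^*<1$ correspond to the zeros of (2), and $x_1^*=\rho_L$. Evaluating the hypergeometric differential equation at these zeros gives Stieltjes' relations
$$\alpha+\sum_{l\ne i}\frac{2}{1-x_l^*/x_i^*}=\frac{\gamma x_i^*}{1-x_i^*}\qquad(i\le j). \tag{9}$$

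### C.1 Proof of Lemma 7(a)

We may assume that the measure has at most $N=\lfloor L/2\rfloor+1$ atoms. It has exactly $N$, since otherwise a non-zero square of degree at most $L$ would have zero Beta expectation. Call the atoms $y_1<\dots<y_N$ and their weights $\pi_i$.

First, $y_{N-1}<1$. Otherwise the polynomial $(1-y)(y_N-y)\prod_{l\le N-2}(y-y_l)^2$, of degree at most $L$, would have positive Beta expectation and non-positive expectation under the atoms.

Integration by parts against the Beta density shows that, for $\deg f<L$,
$$\sum_i\pi_i\big[y_i(1-y_i)f'(y_i)+(b-(a+b)y_i)f(y_i)\big]=0.$$
Expanding $1/(z-y)$ in powers of $y$, we conclude that
$$\sum_i\pi_i\Big[\frac{y_i(1-y_i)}{(z-y_i)^2}+\frac{b-(a+b)y_i}{z-y_i}\Big]=:\frac{Q(z)}{\prod_l(z-y_l)^2}$$
is $O(z^{-L-1})$ at infinity. Hence $Q$ is constant for odd $L$ and affine for even $L$. The double poles show that $Q(y_i)>0$ for $i\le N-1$. For these $i$, dividing the residue by the coefficient of the double pole gives
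$$\frac b{y_i}+\sum_{l\ne i}\frac2{y_i-y_l}=\frac a{1-y_i}+\frac{Q'(y_i)}{Q(y_i)}.$$

If $L$ is odd, then $j=N-1$ and $Q'=0$. If $L$ is even, then $j=N-2$, and $Q(y_{N-1})>0$ gives $Q'(y_i)/Q(y_i)>-1/(y_{N-1}-y_i)$ for $i\le j$. Move the terms with $l>j$ to the right and put $x_i=y_i/y_N$. In both cases, using $a>0$ and $b\le\alpha$,
$$\alpha+\sum_{l\le j,\ l\ne i}\frac2{1-x_l/x_i}>\frac{\gamma x_i}{1-x_i}\qquad(i\le j). \tag{10}$$

Choose $i\le j$ maximizing $x_i/x_i^*$. Then $x_l/x_i\le x_l^*/x_i^*$ for each $l\le j$, and for $l\ne i$ the two ratios lie on the same side of $1$. The function $2/(1-t)$ is increasing on each side of $1$, so the left side of (10) is at most that of (9). Hence $x_i<x_i^*$, and maximality gives $x_1<x_1^*$. Finally, $y_-/y_+\le x_1<\rho_L$. ∎

### C.2 Proof of Lemma 7(b)

Let $\psi(y)=((1-y)^i)_{i=1}^L$, and let $\mathcal C$ be the convex cone generated by $\psi([y_-,y_+])$. For $Y\sim\mathrm{Beta}(\alpha-2\varepsilon,\varepsilon)$, the formula for Beta moments gives
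$$\frac{\mathbb E\psi(Y)}{\varepsilon}\longrightarrow\psi_0:=\int_0^1\frac{\psi(y)}{1-y}\,y^{\alpha-1}\,dy\qquad(\varepsilon\to0).$$

We claim that $\psi_0$ is interior to $\mathcal C$. If not, separation gives a non-zero polynomial $F$ of degree at most $L$, with $F(1)=0$, $F\ge0$ on $[y_-,y_+]$, and $\int_0^1F(y)(1-y)^{-1}y^{\alpha-1}dy\le0$. Since $1$ is interior to the interval, $F=(1-y)^2P$, where $P\ge0$ on the interval, $\deg P\le L-2$, and
$$\int_0^1P(y)(1-y)y^{\alpha-1}\,dy\le0 .$$

For the weight $(1-y)y^{\alpha-1}$ there is a quadrature rule with positive weights that is exact to degree $L-2$. For odd $L$ it is the Gauss rule, with nodes $x_1^*,\dots,x_j^*$. For even $L$ it is the Gauss–Radau rule, with nodes $x_1^*,\dots,x_j^*,1$. All nodes are interior to $[y_-,y_+]$, so $P$ has a double zero at each. This gives more than $L-2$ zeros, a contradiction.

A neighbourhood of $\psi_0$ therefore lies in the convex hull of finitely many points of $\mathcal C$. So for small $\varepsilon$, the vector $\mathbb E\psi(Y)$ is the integral of $\psi$ against a positive measure on $[y_-,y_+]$ of mass $O(\varepsilon)$. Placing the remaining mass at $1$, where $\psi=0$, gives the required probability measure. ∎

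## Appendix D: Lower Bounds

### D.1 Proof of Theorem 1(b)

Since $\rho<\rho_L$, we can choose $y_-<\rho_L$ and $y_+\in(1,2)$ with $y_-/y_+\ge\rho$. Take $\varepsilon$ and a variable $Y\in[y_-,y_+]$ from Lemma 7(b). On a dictionary of three words, set
$$\mu=\Big(\frac12,\frac12,0\Big),\qquad \mu'=\Big(\frac12,0,\frac12\Big),\qquad \nu=\Big(\frac12-\frac1{2y_+},\ \frac14+\frac1{4y_+},\ \frac14+\frac1{4y_+}\Big).$$
Let $q=(1-Y)\mu'+Y\nu$, and let $\theta\sim\mathrm{Beta}(\varepsilon,\alpha-\varepsilon)$ be independent of $Y$.

The values of $q$ at $Y=y_\pm$ are probability vectors, and with $\mu$ they form three linearly independent topics. The concentration is $\alpha$. The first word has margin $\delta$, because its probability under $q$ is
$$\tfrac12(1-Y/y_+)\le\tfrac12(1-\rho)=\frac1{2(1+\delta)} .$$

The law of an $L$-word document depends on $Y$ only through its first $L$ moments. It is therefore unchanged if $Y$ is replaced by a $\mathrm{Beta}(\alpha-2\varepsilon,\varepsilon)$ variable. That replacement gives LDA with topics $(\mu,\mu',\nu)$ and parameters $(\varepsilon,\varepsilon,\alpha-2\varepsilon)$, which is invariant under exchanging words 2 and 3. Exchanging these words in the original model thus gives a second model with the same document law, labelled word, margin and concentration. Its target is $\mu'$, and $\|\mu-\mu'\|_1=1$. ∎

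### D.2 Proof of Theorem 9

For $t\in[0,2]$, consider LDA on three words with parameters $(t/3,t/3,t/3)$ and topics
$$\mu_i=m+\tfrac12\sqrt{t+1}\,(\mathbf e_i-m),$$
where $m$ is uniform and the $\mathbf e_i$ are the coordinate vectors. Word 1 labels $\mu_1$ with margin $3$, and $\Gamma\ge1/9$. Every word has probability at least $0.04$ in every topic.

The second and third central moments of the Dirichlet proportions are those at $t=0$, multiplied by $1/(t+1)$ and $2/((t+1)(t+2))$ respectively. Hence $m$ and $\Sigma$ do not depend on $t$, while $S$ is a fixed tensor times $\sqrt{t+1}/(t+2)$. The derivative of this factor is $O(t)$. The three-word laws at $t$ and $t'$ therefore have $\chi^2$ divergence at most $C(t^2-t'^2)^2$, while their targets are at distance at least $c|t-t'|$.

Take $t=a$ and $t'=a+c_1\min\{n^{-1/4},n^{-1/2}/a\}$, where $c_1\le1$. Then $t'^2-t^2\le3c_1n^{-1/2}$. For small $c_1$, the laws of $n$ documents are within total variation distance $1/3$. Le Cam's two-point bound completes the proof. ∎
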